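\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Ext}{\mathsf{Ext}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\title{Coding Sets with Asymmetric Information and No Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-way transmission of a set $S\subseteq[N]$ made of $k$ i.i.d.\ samples from a prior $\mu$ that only the decoder knows. Andoni, Ghaderi, Hsu, Rubenstein and Weinstein gave an efficient scheme that uses shared randomness and loses a factor $O(\lg\lg N)$ against the entropy bound $m^*=kH(\mu)$. They also showed that a deterministic scheme that never errs gains nothing from the prior. We ask what a deterministic scheme can do if it may err with probability $\delta$ over the draw of $S$.

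We first show that it can reach the entropy. One \emph{fixed} matrix over $\F_3$ works for all priors at once, with messages of $(1+\epsilon)m^*+O(\epsilon^{-1}\lg N\lg(m^*/\delta))$ bits. For constant $\epsilon$, the second term is necessary for linear schemes. The field matters: no matrix over $\F_2$ gains more than a constant factor from the prior, even at error $2/5$.

Our main result is an \emph{explicit, deterministic, polynomial-time} scheme with messages of $(1+\epsilon)m^*+\lg N\cdot\poly\lg(m^*/\delta)$ bits, for every fixed $\epsilon>0$. It removes both the randomness and the factor $\lg\lg N$. The scheme extracts a short seed from $S$, and then uses that seed to encode $S$ itself.
\end{abstract}

\section{Introduction}

We study the problem of coding a set with asymmetric information, introduced by Andoni, Ghaderi, Hsu, Rubenstein and Weinstein \cite{AGHRW}. An encoder holds a set $S$ of $k$ items drawn independently from a distribution $\mu$ on $[N]$, and sends a single $m$-bit message. The decoder knows $\mu$, and the encoder does not. One wants $m$ close to $kH(\mu)$, which may be far below the prior-free cost $\lg\binom Nk$.

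The schemes of \cite{AGHRW} use a random string shared by the two parties and independent of $\mu$. That paper argues that randomness is unavoidable, as follows. A deterministic encoder with $m<\lg\binom Nk$ gives the same message to two $k$-sets. The uniform prior on their union has low entropy, and one of the two sets is decoded incorrectly.

Under that prior, however, each of the two sets has probability only $2^{-\Theta(k)}$. An error this small is harmless, since even a fixed-length code that knows $\mu$ must in general give up on atypical sets. So the argument leaves open the following question.

\begin{quote}
\textbf{Question:} \emph{Is there a single deterministic encoder that, for every prior $\mu$, compresses most sets $S\sim\mu^k$ to about $kH(\mu)$ bits? Can it be decoded in polynomial time?}
\end{quote}

The difficulty is that the prior is now chosen \emph{after} the code. It may put its whole support in one bucket of the encoder's hash function, or on a linear dependency among the columns of its matrix. For arbitrary distributions on sets the answer is no, as a prior on two colliding sets shows \cite{AGHRW}. We prove that for independent items both answers are yes.

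\subsection{Relation to Prior Work}

The efficient scheme of \cite{AGHRW} is linear over $\F_2$ and $O(\lg\lg N)$-competitive. Cheng and Li \cite{CL21} study document exchange in which the decoder knows subsets containing bounded numbers of differences. They give efficient randomized protocols and a worst-case impossibility result for deterministic ones. Liu, Xu, Yang and Zhou \cite{LXYZ} give fast linear sketches of nearly optimal length for sparse vectors, and also treat a decoder that holds a set of likely positions. All of these constructions use shared randomness.

Bauwens and Zimand \cite{BZ} compress almost optimally against arbitrary lists of candidates using private coins, without efficient decoding. They show that in this generality the coins are needed even at constant error. Haramaty and Sudan \cite{HS} obtain deterministic compression when the encoder knows an approximation of the prior. Our encoder knows nothing about it.

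The distinction between worst-case and average error is classical for \emph{arbitrarily varying} channels and sources. There, under non-degeneracy conditions, deterministic codes match random ones in average error \cite{Ahl78,Ahl80,CN88}. These theorems concern the limiting rate $m/N$, so they give no competitive ratio when $m=o(N)$. We allow $m$ to be almost as small as $\lg N$.

Our main construction borrows from Gabizon, Raz and Shaltiel \cite{GRS} the idea of extracting a seed from a source and applying it to a part of that source selected by the seed. Other ingredients are credited where they are used.

\subsection{Formal Problem Setup}

Throughout, $N=2^n$ is sufficiently large, $n\le m^*\le N$, and $1/N\le\delta\le1/5$. We identify sets with their indicator vectors. A \emph{product prior} includes each item $i$ independently with some probability $p_i$. Let $\cF(m^*)$ consist of all priors $\mu^k$ with $kH(\mu)\le m^*$ (repeated items are merged), together with all product priors of entropy at most $m^*$.

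\begin{definition}\label{def}
A \emph{deterministic $(m^*,\delta)$-scheme} of length $m$ is a function $\Enc\colon2^{[N]}\to\{0,1\}^m$, together with decoders $\Dec_\sigma$, such that for every $\sigma\in\cF(m^*)$,
\[
\Pr_{S\sim\sigma}[\Dec_\sigma(\Enc(S))=S]\ge1-\delta .
\]
It is \emph{$\alpha$-competitive} if $m\le\alpha m^*$. It is \emph{linear} if $\Enc(S)=\sum_{i\in S}c_i$ for fixed elements $c_i$ of an abelian group of order at most $2^m$.
\end{definition}

For the priors $\mu^k$, this is the entropy-asymmetric-coding of \cite[Definition 1.1]{AGHRW} with the random string deleted.

\subsection{Our Results}

Our first result is that one linear code suffices for all priors.

\begin{theorem}[Information-theoretic; see Section~\ref{sec:linear}]\label{thm:linear}
For every $\epsilon\in(0,1]$ there is a deterministic $(m^*,\delta)$-scheme $\Enc(S)=C\one_S$, where $C$ is a matrix over $\F_3$, of length
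\[
(1+\epsilon)m^*+O\big(\epsilon^{-1}\lg N\cdot\lg(m^*/\delta)\big).
\]
All but a $2/N$ fraction of the matrices of this size give such a scheme.
\end{theorem}

Our main result is an explicit and efficient scheme, at the price of a somewhat larger additive term.

\begin{theorem}[Main; see Section~\ref{sec:main}]\label{thm:main}
There is an absolute constant $c$ such that, for every fixed $\epsilon\in(0,1]$, there is a deterministic $(m^*,\delta)$-scheme of length
\[
(1+\epsilon)m^*+O_\epsilon\big(\lg N\cdot\lg^{c}(m^*/\delta)\big).
\]
The encoder and the decoder are uniform deterministic algorithms. They run in time $N^{O(1/\epsilon^3)}$, after a polynomial-time rounding of the prior.
\end{theorem}

For example, at error $\delta=1/\lg N$ we get a $(1+\epsilon)$-competitive scheme for all $m^*\ge\lg N\,(\lg\lg N)^{c+1}$. Finally, we determine what deterministic schemes cannot do.

\begin{theorem}[Lower bounds; see Section~\ref{sec:lower}]\label{thm:lower}\mbox{}
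\begin{enumerate}
\item Every deterministic $(m^*,\delta)$-scheme has length $\Omega(m^*+\lg N\lg(1/\delta))$.
\item Every linear one has length $\Omega(m^*+\lg N\lg(m^*/\delta))$.
\item Let $20\le k\le N$. If a fixed matrix over $\F_2$ permits error at most $2/5$ for every prior $\mu^k$ with $|\supp\mu|\le k$, then it has at least $\lg\binom{N-1}{\lfloor k/20\rfloor}$ rows.
\end{enumerate}
\end{theorem}

So the optimal length of a deterministic linear scheme is $\Theta(m^*+\lg N\lg(m^*/\delta))$. The same holds without linearity when $\delta\le1/\lg N$, since then $n\lg m^*\le n\lg(1/\delta)+m^*$. Part 3 shows that the impossibility claim of \cite{AGHRW} does extend to constant error for binary linear schemes, which are the kind that paper constructs. With $k=\lg N$, its priors require $\Omega(\lg^2N)$ bits over $\F_2$, but only $O(\lg N\lg\lg N)$ bits over $\F_3$.

\subsection{Technical Overview}

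A vector $v$ in the kernel of $C$ confuses a set $x$ with $x-v$. Over $\F_2$ this happens for every $x$. Over $\F_3$, the vector $x-v$ is a set only if $x$ has one prescribed pattern on the support of $v$. So a single kernel vector does little harm, and Theorem~\ref{thm:linear} requires showing that no prior can exploit many of them. We split kernel vectors into short and long ones, under a weight that depends on the prior. The short ones are few, by an entropy inequality. The long ones are numerous, but we show that those which actually arise lie, with high probability, in a small set built from low-dimensional subspaces.

For Theorem~\ref{thm:main}, we first build an efficient randomized scheme whose seed has only $d=O(\lg^2(m^*/\delta))$ bits. If $S$ typically differs from the most likely set in few items, a Reed--Solomon syndrome identifies it. Otherwise $S$ is random enough to supply the seed through a deterministic extractor. This seed is a function of $S$, so the guarantee of the randomized scheme does not apply to $S$. We therefore let the seed also cut the universe into two halves of nearly equal entropy, and encode the halves separately. Conditioned on either half, the other half keeps the seed nearly uniform.

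\subsection{Discussion and Open Problems}

The main scheme of \cite{AGHRW} has a guarantee for each individual set of small Huffman cost. Their lower bound rules this out for deterministic schemes, so the averaging over $S$ in Definition~\ref{def} is essential. Two questions remain.
\begin{itemize}
\item Our linear scheme is not efficient, and our efficient scheme is not linear. Can a deterministic scheme be both, and $O(1)$-competitive? By Theorem~\ref{thm:lower}, it cannot be binary.
\item Can Theorem~\ref{thm:main} be proved with $c=1$, or with an exponent in the running time that does not depend on $\epsilon$?
\end{itemize}

\section{A Basic Scheme: One Ternary Linear Code}\label{sec:linear}

We begin with conventions used in both upper bounds. Let $\cP(h)$ be the class of product priors of entropy at most $h$ with all $p_i\in\{1/N,\dots,(N-1)/N\}$. By Claim~\ref{clm:round} in the appendix, there is an $h=m^*+O(n)$ such that each $\sigma\in\cF(m^*)$ is pointwise at most $O(\sqrt{m^*})$ times some $\pi\in\cP(h)$. Put $t:=\lceil2\lg(m^*/\delta)\rceil$, so that
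\[
n\le h\le2^t\qquad\text{and}\qquad t\le5n .
\]
It therefore suffices to achieve error $O(2^{-t})$ for every $\pi\in\cP(h)$.

If $Y$ is a sum of independent $[0,1]$-valued variables, the usual Chernoff calculation gives
\begin{equation}\label{eq:mgf}
\E e^{\theta(Y-\E Y)}\le e^{\theta^2\E Y}\quad(|\theta|\le1),
\qquad\qquad
\Pr[Y\ge r]\le2^{-r}\quad(r\ge6\E Y).
\end{equation}
Consequently, if the summands lie in $[0,a]$, then for $0<\theta\le1$ and $\lambda>0$,
\begin{equation}\label{eq:tail}
\Pr[Y>(1+\theta)\E Y+a\lambda/\theta]\le e^{-\lambda}.
\end{equation}
For $X\sim\pi\in\cP(h)$, this applies to $Y=\lg(1/\pi(X))$ with $a=n$.

We now prove Theorem~\ref{thm:linear}. For a large absolute constant $c_1$, set
\[
D:=\lceil\epsilon h/n+c_1t/\epsilon\rceil,\qquad
\Delta:=4nD,\qquad
\ell:=\lceil(h+5\Delta)/\lg3\rceil,\qquad
m_0:=\ell\lg3,\qquad
R:=\lceil m_0/\Delta\rceil .
\]
Let $C\in\F_3^{\ell\times N}$ be uniformly random. The message has $\lceil m_0\rceil\le(1+20\epsilon)h+O(nt/\epsilon)$ bits, which is the claimed length after rescaling $\epsilon$. The decoder returns the most likely set with the given message.

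\subsection{Two properties of a random matrix}

A \emph{profile} of length $M$ is a sequence of $M$ distinct items, with marginals $p_1,\dots,p_M\in\{1/N,\dots,(N-1)/N\}$ whose product distribution has entropy at most $h$. There are at most $N^{2M}$ profiles of length $M$, and a prefix of a profile is a profile. Given a profile, we regard $v\in\F_3^M$ as a vector supported on its items, and define
\[
\beta_i:=\sqrt{p_i(1-p_i)},\qquad w(v):=\sum_{i\in\supp v}\lg(1/\beta_i).
\]
The weight $w$ is subadditive, and $w(v)\ge|\supp v|$. The binary entropy of $p$ is at least $4p(1-p)$, so $\sum_i\beta_i^2\le h/4$.

Call position $i$ \emph{dependent} if it is the last nonzero position of some $v$ with $Cv=0$ and $w(v)\le2\Delta$.

\begin{lemma}\label{lem:dep}
With probability at least $1-1/N$, for every $M$, every profile of length $M$ has at most $M/D$ dependent positions.
\end{lemma}

\begin{proof}
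Fix a profile. The number of vectors with $w(v)\le2\Delta$ is at most
\[
2^{4\Delta}\sum_v2^{-2w(v)}=2^{4\Delta}\prod_i(1+2\beta_i^2)\le2^{4\Delta+h}.
\]
Expose the columns of $C$ in the order of the profile. Whether $i$ is dependent is decided by the first $i$ columns. Given the first $i-1$, it has probability at most $2^{4\Delta+h-m_0}\le2^{-\Delta}$. So more than $M/D$ positions are dependent with probability at most $2^M2^{-\Delta M/D}=2^MN^{-4M}$. Summing over profiles gives $\sum_{M\ge1}(2/N^2)^M\le1/N$.
\end{proof}

Call $x'\in\{0,1\}^M$ \emph{typical} for a profile if its probability is at least $2^{-h-\Delta}$. Let $W\subseteq\F_3^M$ be a subspace and $g\in\F_3^\ell$. We say that $x\in\{0,1\}^M$ \emph{escapes} $(W,g)$ if some typical $x'$ satisfies $C(x-x')=g$ and $x-x'\notin W$. The pair $(W,g)$ is \emph{sealed} if a sample from the profile escapes it with probability at most $2^{-\Delta}$.

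\begin{lemma}\label{lem:seal}
With probability at least $1-1/N$, for every $M$, every profile of length $M$ has a subspace $W$ of dimension at most $M/D$ with the following property. For every $g$ there is a subspace $W_g\supseteq W$ with $\dim W_g<\dim W+R$ such that $(W_g,g)$ is sealed.
\end{lemma}

\begin{proof}
Fix a profile and let $G:=\lfloor M/(DR)\rfloor+1$. Draw independent samples $x_{a,b}$ from the profile, for $a\in[G]$ and $b\in[R]$. Let $\mathcal E$ be the event that there are typical $x'_{a,b}$ such that the $GR$ vectors $v_{a,b}=x_{a,b}-x'_{a,b}$ are linearly independent and
\[
Cv_{a,1}=\dots=Cv_{a,R}\qquad\text{for every }a .
\]
Linearly independent vectors have independent uniform images under $C$. Also $m_0(R-1)\ge(m_0-\Delta)R\ge(h+4\Delta)R$. A union bound over the $x'_{a,b}$ therefore gives
\[
\Pr_{C,x}[\mathcal E]\le2^{(h+\Delta)GR}\,2^{-m_0G(R-1)}\le2^{-3\Delta GR}.
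\]

Now fix a $C$ for which the profile has no subspace as in the lemma. We choose the $v_{a,b}$ greedily as the samples are revealed. At the start of group $a$, their span $W$ has dimension $(a-1)R\le M/D$. So there is a $g$ such that no $W'\supseteq W$ with $\dim W'<\dim W+R$ makes $(W',g)$ sealed. Each sample of group $a$ thus escapes the pair formed by the current span and $g$ with conditional probability above $2^{-\Delta}$. When it does, it supplies a vector $v_{a,b}$ outside the current span with $Cv_{a,b}=g$. Hence $\Pr_x[\mathcal E]\ge2^{-\Delta GR}$.

By Markov's inequality and $GR>M/D$, such matrices $C$ have probability at most $2^{-2\Delta GR}\le N^{-4M}$. Sum over the profiles.
\end{proof}

\subsection{Analysis for an arbitrary prior}

Fix any $C$ with the properties of Lemmas~\ref{lem:dep} and~\ref{lem:seal}, and any $\pi\in\cP(h)$. Every ordering of $[N]$ makes $\pi$ a profile. The next lemma controls the short kernel vectors.

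\begin{lemma}\label{lem:short}
The sum of $2^{-w(v)}$ over all nonzero $v\in\ker C$ with $w(v)\le\Delta$ is at most $2^{-t}$.
\end{lemma}

\begin{proof}
For $I\ge1$, let $\cL_I:=\{v\in\ker C:w(v)\le\min(I,\Delta)\}$, and let $v$ be uniform in $\cL_I$. Order the items so that $H(v_i)$ is non-increasing. Let $i_1<i_2<\cdots$ be the dependent positions. Lemma~\ref{lem:dep}, applied to prefixes, gives $i_j\ge jD$. The last position at which two distinct members of $\cL_I$ differ is dependent, so $v$ is determined by its dependent positions. Hence
\[
\lg|\cL_I|\le\sum_jH(v_{i_j})\le\frac1D\sum_iH(v_i).
\]
Bound $H(v_i)$ by the cross-entropy with the distribution on $\F_3$ proportional to $(1,\beta_i^2/h,\beta_i^2/h)$:
\[
\sum_iH(v_i)\le\sum_i\lg\Big(1+\frac{2\beta_i^2}{h}\Big)+\E\big[2w(v)+|\supp v|\lg h\big]\le1+(2+t)I\le\frac{DI}2 .
\]
Thus $|\cL_I|\le2^{I/2}$. Moreover, the support of a nonzero $v\in\cL_I$ forms a profile whose last position is dependent, so $w(v)\ge|\supp v|\ge D$. The sum is therefore at most $\sum_{I\ge D}2^{(I+1)/2-I}\le5\cdot2^{-D/2}\le2^{-t}$.
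\end{proof}

For the long kernel vectors we need only a cruder count.

\begin{lemma}\label{lem:long}
There is a set $\cV\subseteq\F_3^N$ of size at most $2^{\Delta-t}$ with the following property. If $X$ and $X'$ each have law $\pi$, and $CX=CX'$ always, then $\Pr[X-X'\notin\cV]\le4\cdot2^{-t}$.
\end{lemma}

\begin{proof}
Order the items so that $H(X_i)$ is non-increasing. Split the positions into blocks $J_0=\{1\}$ and $J_j=(2^{j-1},2^j]$ for $1\le j\le n$. Let $W_j$ and $W_{j,g}$ be the subspaces that Lemma~\ref{lem:seal} gives for the prefix of length $2^j$. Choose $Q_j\subseteq J_j$ with $|Q_j|\le\dim W_j\le2^j/D$ such that every vector of $W_j$ vanishing on $Q_j$ vanishes on $J_j$. Let $Q:=\bigcup_jQ_j$.

The sets $Q_0$ and $Q_1$ are empty. For $j\ge2$ we have $|Q_j|\le(4/D)|J_{j-1}|$, so the ordering gives $H(X|_Q)\le4h/D$. Let $B$ be the set of values of $X|_Q$ of probability at least $2^{-\kappa}$, where $\kappa:=8h/D+nt$. Then $|B|\le2^\kappa$, and \eqref{eq:tail} with $\theta=1$ gives $\Pr[X|_Q\notin B]\le2^{-t}$.

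For each $z\in B-B$ we build a tree. A node of level $j$ is a vector supported on the positions above $2^j$, and the root is the zero vector at level $n$. The children of a node $u$ of level $j$ are the vectors
\[
u+y|_{J_j},\qquad\text{where }y\in W_{j,-Cu}\text{ and }y|_{Q_j}=z|_{Q_j}.
\]
They have level $j-1$, and are leaves if $j=0$. Let $\cV$ be the set of leaves of all the trees.

Each coset of $W_j$ contributes at most one child, so a node has at most $3^R$ children. The total number of nodes is therefore at most $4^\kappa(n+2)3^{R(n+1)}$. Since $R\le h/\Delta+7$, the logarithm of this number is $O(h/D+nt)$. By the choice of $D$ we have $D^2\ge4c_1h/n$, so $h/D\le\Delta/c_1$. Also $nt\le\Delta/c_1$. For large $c_1$, there are thus at most $2^{\Delta-t}$ nodes.

Each of the following four events fails with probability at most $2^{-t}$:
\begin{enumerate}
\item $X|_Q\in B$.
\item $X'|_Q\in B$.
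\item $X'$ is typical, and hence so are all its prefixes. (Use \eqref{eq:tail} with $\theta=\epsilon$.)
\item For every $j\ge0$ and every node $u$ of level $j$, the prefix of $X$ of length $2^j$ does not escape $(W_{j,-Cu},-Cu)$. (Take a union bound over the nodes.)
\end{enumerate}
Suppose all four hold. Put $v=X-X'$ and consider the tree of $z=v|_Q$. Assume that the part $u$ of $v$ above position $2^j$ is a node of level $j$, as it is for $j=n$. The remaining part $y$ of $v$ satisfies $Cy=-Cu$, so $y\in W_{j,-Cu}$ by events 3 and 4. Hence $u+y|_{J_j}$ is a child of $u$. By induction, $v$ is a leaf.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Draw $X\sim\pi$, and then draw $X'$ from $\pi$ conditioned on $CX'=CX$. The maximum likelihood decoder errs with probability at most $\Pr[X\ne X']$. For nonzero $v\in\ker C$, summing over those $x$ for which both $x$ and $x-v$ lie in $\{0,1\}^N$, we have the Bhattacharyya bound
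\[
\Pr[X-X'=v]\le\sum_x\frac{\pi(x)\pi(x-v)}{\pi(x)+\pi(x-v)}\le\sum_x\sqrt{\pi(x)\pi(x-v)}=\prod_{i\in\supp v}\beta_i=2^{-w(v)}.
\]
Here we used that over $\F_3$ a nonzero $v_i$ determines $x_i$. This is the step that fails over $\F_2$.

By Lemma~\ref{lem:short}, differences of weight at most $\Delta$ contribute at most $2^{-t}$. By Lemma~\ref{lem:long}, the others contribute at most $4\cdot2^{-t}+|\cV|2^{-\Delta}$. The error is at most $6\cdot2^{-t}$.
\end{proof}

\section{Main Result: An Efficient Deterministic Scheme}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. The parameters $h$ and $t$ are as in Section~\ref{sec:linear}, the constant $\epsilon$ is fixed, and $N$ is large in terms of $\epsilon$. For a product prior, let $q_i:=\min(p_i,1-p_i)$ and fix a most likely vector, the \emph{mode}. An item \emph{deviates} if it differs from the mode, which happens with probability $q_i$.

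\subsection{Building blocks}

Let $\F:=\F_{2N}$ and fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\F$. The Reed--Solomon syndrome $\bP_rx:=(\sum_ix_i\alpha_i^j)_{0\le j<2r}$ has $2r(n+1)$ bits. It determines any $r$-sparse $x\in\F^N$, which can be found deterministically in time $\poly(N,r)$ \cite{Roth}. We apply $\bP_r$ to shorter vectors by padding them with zeros.

A \emph{bit-fixing source} has some independent uniform (``free'') bits and is constant elsewhere. An \emph{affine source} is uniform on an affine subspace over $\F_2$. An \emph{extractor with error $\gamma$} for a class of sources maps each of them to within statistical distance $\gamma$ of uniform. We use the following known results.

\begin{theorem}\label{thm:known}
The following objects are computable in deterministic polynomial time.
\begin{enumerate}
\item \cite{NN,AGHP} For $b$ a power of two, a random map $[N]\to[b]$ whose values at any $\ell$ points are $\gamma$-close to independent and uniform, generated from $O(\ell\lg b+\lg(1/\gamma)+\lg\lg N)$ random bits.
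\item \cite{GUV} For $L\le a$, a \emph{lossless condenser} $\Gamma(\cdot,s)$ on $\{0,1\}^a$, with a seed $s$ of $d'=O(\epsilon^{-1}\lg(a/\gamma))$ bits and at most $(1+\epsilon)L+2d'$ output bits, such that $\E_s|\Gamma(A,s)|\ge(1-\gamma)|A|$ whenever $|A|\le2^L$.
\item \cite{Rao} For some constant $c'$ and all $K\ge\lg^{c'}a$, an extractor for $a$-bit bit-fixing sources with $K$ free bits, with $K-o(K)$ output bits and error $2^{-K^{\Omega(1)}}$.
\item \cite{Li16}, \cite[Theorem 1]{ChL} For some constant $c'$ and all $K\ge\lg^{c'}a$, an extractor for $a$-bit affine sources of dimension $K$, with $K^{\Omega(1)}$ output bits and error $a^{-\Omega(1)}$.
\end{enumerate}
\end{theorem}

We record two consequences. The first composes a syndrome with an affine extractor, as in \cite{Rao,CS15}.

\begin{lemma}\label{lem:ext}
There is an absolute integer constant $c_0\ge1$ such that, for every $d\ge\lg n$, there is a $\poly(N)$-time extractor $\Ext\colon\{0,1\}^N\to\{0,1\}^d$ with error $2^{-d}$ for bit-fixing sources with at least $K=d^{c_0}$ free bits.
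\end{lemma}

\begin{proof}
By convexity, assume there are exactly $K$ free bits. If $d>n$, use Theorem~\ref{thm:known}(3) and truncate the output. If $d\le n$, apply $\bP_K$. This map is $\F_2$-linear and injective on the span of the free coordinates, so it yields an affine source of dimension $K$ on $2K(n+1)\le2^{3d}$ bits. Pad with zeros to length $a=2^{O(d)}$, chosen so that the error in Theorem~\ref{thm:known}(4) is at most $2^{-d}$. For large $c_0$, that extractor applies and outputs at least $d$ bits. It runs in time $2^{O(d)}\le\poly(N)$.
\end{proof}

\begin{lemma}\label{lem:bal}
For a power of two $b\le2^t$, a seed of $O(t^2)$ bits defines a partition of $[N]$ into $b$ buckets with the following property. Let the items have weights in $[0,1]$ with total $A\le2^t$, and let $L\ge\max(A/b,4t)$. With probability at least $1-2^{-t}$, every bucket has weight within $11\sqrt{tL}$ of $A/b$.
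\end{lemma}

\begin{proof}
Use Theorem~\ref{thm:known}(1) with $\ell=4t$ and $\gamma=2^{-t\ell}$. Let $Z$ be the weight of a given bucket minus $A/b$. We have $Z^\ell\le\ell!\,\theta^{-\ell}(e^{\theta Z}+e^{-\theta Z})$. Under full independence, \eqref{eq:mgf} with $\theta=\sqrt{\ell/L}$ then gives $\E Z^\ell\le2(e^2\ell L)^{\ell/2}$. Expanding $Z^\ell$ shows that our distribution changes this moment by at most $2\gamma A^\ell\le2$. By Markov's inequality, $\Pr[|Z|>11\sqrt{tL}]\le4\cdot2^{-4t}$. Take a union bound over the buckets.
\end{proof}

\subsection{A scheme with a short seed}

\begin{theorem}\label{thm:seeded}
Let $h'\le h$. There are encoders $E_s$, indexed by seeds $s$ of $O(t^2)$ bits, with messages of $(1+O(\epsilon))h'+O_\epsilon(nt^2)$ bits, such that the following holds. Let $X$ follow a product prior of entropy at most $h'$ whose marginals are multiples of $1/N$, and let $s$ be uniform and independent of $X$. Given $s$, $E_s(X)$ and the prior, the decoder recovers $X$ with probability at least $1-4\cdot2^{-t}$. Both algorithms take time $N^{O(1/\epsilon^3)}$.
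\end{theorem}

The scheme is a concatenated code with lossless condensers as inner codes, in the spirit of Cheraghchi \cite{Che}. Each bucket has entropy $O_\epsilon(n)$, so its likely contents can be enumerated. Buckets with unlikely contents are repaired by syndromes of growing radius, which are themselves compressed across the buckets. A similar arrangement of syndromes appears in \cite{LXYZ}.

Let $L_0:=605n/\epsilon^3$, let $b$ be the largest power of two that is at most $\max(1,h'/L_0)$, and put
\[
L:=\max(L_0,h'/b)<2L_0,\qquad L':=\lceil(1+4\epsilon)L\rceil .
\]
The \emph{levels} are $r=1,2,4,\dots,r_{\max}$, where $r_{\max}$ is the least power of two that is at least $36t/\epsilon^2$. There are at most $2^t$ levels. Set
\[
\theta_r:=2e^{-\epsilon^2r/12},\qquad e_r:=\lceil6b\,\theta_{r/2}\rceil+2t .
\]

The seed has two independent parts. The first partitions $[N]$ into $b$ buckets by Lemma~\ref{lem:bal}. We write $x^{(j)}$ for $x$ with the entries outside bucket $j$ set to zero. The second part $s'$ defines the \emph{fingerprint}
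\[
F(x):=\Gamma(\bP_{L'+r_{\max}}x,\;s'),
\]
where $\Gamma$ is the condenser for sets of size $2^{L'}$ with $\gamma=2^{-3t}$. Its input has $O_\epsilon(n^2)$ bits. So $s'$ has $O(t/\epsilon)$ bits, and $F(x)$ has $(1+O(\epsilon))L$ bits. Let $Y_r(x)\in\F^{b\times2r}$ be the matrix whose $j$th row is $\bP_rx^{(j)}$.

The decoder uses the following lists. Let $A_j$ be the set of values of $X^{(j)}$ of probability at least $2^{-L'}$. Let $\Lambda_{j,r}(y)$ consist of the binary vectors $z$ that are supported on bucket $j$, lie within Hamming distance $r$ of $A_j$, and satisfy $\bP_rz=y$. We sort this list by non-increasing probability, breaking ties lexicographically.

\begin{algorithm}[ht]
\caption{The seeded scheme}\label{alg:seeded}
\textbf{Encoder.} Send $F(x^{(j)})$ for every bucket $j$, and $\bP_{e_r}Y_r(x)$ for every level $r$.

\smallskip
\textbf{Decoder.} Set $\hat x:=0$. For $r=1,2,4,\dots,r_{\max}$:
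\begin{enumerate}
\item Subtract $\bP_{e_r}Y_r(\hat x)$ from $\bP_{e_r}Y_r(x)$, and decode each column as an $e_r$-sparse vector to obtain $Y_r(x)$. Abort if this fails.
\item For each $j$, let $y$ be the $j$th row obtained. Replace $\hat x^{(j)}$ by the first member of $\Lambda_{j,r}(y)$ with fingerprint $F(x^{(j)})$, if there is one.
\end{enumerate}
Return $\hat x$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:seeded}]
\emph{Length.} The fingerprints take $(1+O(\epsilon))bL$ bits. The levels take
\[
\sum_r4re_r(n+1)=O\Big(nb\sum_rre^{-\epsilon^2r/24}+nt\,r_{\max}\Big)=O\big(nb/\epsilon^2+nt^2/\epsilon^2\big)
\]
bits, since $r$ runs over powers of two. The claimed length follows from $n/\epsilon^2\le\epsilon L$ and $bL\le\max(h',L_0)$.

\emph{Time.} Undoing a deviation never lowers the probability of a vector. So $A_j$, which has at most $2^{L'}$ members, can be enumerated by a search from the mode. Each $a\in A_j$ is within distance $r$ of at most one $z$ with $\bP_rz=y$, and $z$ is found by decoding $y-\bP_ra$. Thus $|\Lambda_{j,r}(y)|\le2^{L'}$, and the total time is $2^{L'}\poly(N)$.

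\emph{Distance to the lists.} Apply Lemma~\ref{lem:bal} with the weights $H(X_i)$. Since $11\sqrt{tL}\le\epsilon L$, every bucket has entropy at most $(1+\epsilon)L$, except with probability $2^{-t}$. Fix such a partition. The distances $\rho_j$ from $X^{(j)}$ to $A_j$ are independent, and we claim that
\begin{equation}\label{eq:rho}
\Pr[\rho_j>r]\le\theta_r\qquad\text{for all }r\ge1 .
\end{equation}
Ignore the items with $q_i=0$. Let $Z_i$ indicate that item $i$ of bucket $j$ deviates, and let $w_i:=\lg((1-q_i)/q_i)$. The probability of $X^{(j)}$ is $2^{-I}$, where $I=I_0+\sum_iw_iZ_i$ for a constant $I_0\ge0$, and $\E I\le(1+\epsilon)L\le2L$.

Call $i$ expensive if $w_i>12L/r$. The expected number of expensive deviations is at most $r/6$, so by \eqref{eq:mgf} there are more than $r$ of them with probability at most $2^{-r}$. Undo all of them. Apply \eqref{eq:tail} to the remaining terms, with $a=12L/r$, $\theta=\epsilon$ and $\lambda=\epsilon^2r/12$. Except with probability $e^{-\lambda}$, the resulting vector has $I\le(1+\epsilon)^2L+\epsilon L\le L'$, and so lies in $A_j$. This proves \eqref{eq:rho}.

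\emph{Collisions.} Fix $j$, $r$ and $y$, and let $z_1,z_2,\dots$ be the list $\Lambda_{j,r}(y)$. Every deviation has probability at most $1/2$, so each $z_a$ is within distance $L'+r_{\max}$ of the mode of the bucket. Hence $\bP_{L'+r_{\max}}$ is injective on the list. Let $f_a$ be the probability over $s'$ that $z_a$ shares its fingerprint with an earlier member. The condenser guarantee, applied to prefixes of the list, gives $f_1+\dots+f_a\le\gamma a$ for every $a$. The probabilities of the $z_a$ are non-increasing, so summation by parts gives
\[
\sum_a\Pr[X^{(j)}=z_a]\,f_a\le\gamma\sum_a\Pr[X^{(j)}=z_a].
\]
The lists for different $y$ are disjoint. So, with probability at most $\gamma$, the vector $X^{(j)}$ belongs to $\Lambda_{j,r}(\bP_rX^{(j)})$ and collides with an earlier member.

\emph{Correctness.} By the last bound, \eqref{eq:rho} and \eqref{eq:mgf}, each of the following fails with probability at most $2^{-t}$:
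\begin{enumerate}
\item No such collision occurs, for any bucket at any level.
\item At each level $r\ge2$, at most $e_r$ buckets have $\rho_j>r/2$.
\item Every bucket has $\rho_j\le r_{\max}$.
\end{enumerate}
Suppose all three hold. We show by induction that after level $r$ we have $\hat x^{(j)}=X^{(j)}$ whenever $\rho_j\le r$. At the start of level $r$, at most $e_r$ buckets are wrong. For $r=1$ this holds because $e_1\ge b$, and for $r\ge2$ it follows from the induction hypothesis and event 2. So step 1 finds $Y_r(X)$. If $\rho_j\le r$, then $X^{(j)}$ is on its list, and by event 1 it is selected in step 2. By event 3, the output is $X$.
\end{proof}

\subsection{Description and Analysis of the Self-seeded Scheme}

Take the encoders of Theorem~\ref{thm:seeded} with $h':=\min(h,\,h/2+11\sqrt{th})$. A seed is now a pair $s=(s_0,s_1)$. The part $s_0$ splits $[N]$ into halves $U_1(s)$ and $U_2(s)$ by Lemma~\ref{lem:bal} with $b=2$, and $s_1$ is a seed for Theorem~\ref{thm:seeded}. Let $d=O(t^2)$ be the total length of $s$, padded so that $d\ge t$. Let $\Ext$ and $K=d^{c_0}$ be as in Lemma~\ref{lem:ext}, and put $T:=12000K$. We write $x|_U$ for $x$ with the entries outside $U$ set to zero.

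\begin{algorithm}[ht]
\caption{The self-seeded scheme}
\textbf{Encoder.} Compute $s=(s_0,s_1):=\Ext(x)$. Send
\[
\bP_Tx,\qquad s,\qquad E_{s_1}(x|_{U_1(s)}),\qquad E_{s_1}(x|_{U_2(s)}).
\]
\textbf{Decoder.} Given $\pi\in\cP(h)$, compute $V:=\sum_iq_i$.
\begin{enumerate}
\item If $V\le2000K$, subtract the syndrome of the mode from $\bP_Tx$ and decode the set of deviations.
\item Otherwise, decode each half by Algorithm~\ref{alg:seeded}, with the prior $\pi$ restricted to that half.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $2h'\le(1+\epsilon)h+121t/\epsilon$, the message has $(1+O(\epsilon))h+O_\epsilon(nt^{2c_0})$ bits. After rescaling $\epsilon$, this is the claimed length. The running time follows from Lemma~\ref{lem:ext} and Theorem~\ref{thm:seeded}. It remains to bound the error for $X\sim\pi\in\cP(h)$.

The expected number of deviations is $V$. If $V\le2000K$, the error is at most $2^{-T}\le2^{-t}$ by \eqref{eq:mgf}. So assume $V>2000K$, and note that $h\ge V>2000t$.

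Call $s$ \emph{good} if each half has entropy at most $h'$ and satisfies $\sum_{i\in U_a(s)}q_i\ge V/4$. This depends only on $s_0$ and $\pi$. Apply Lemma~\ref{lem:bal} once with weights $H(X_i)$ and $L=h$, and once with weights $q_i$ and $L=V$. Since $11\sqrt{tV}\le V/4$, all but a $2\cdot2^{-t}$ fraction of the seeds are good.

We claim that for every \emph{fixed} good $s$, each $a\in\{1,2\}$, and every value of $X|_{U_a(s)}$,
\begin{equation}\label{eq:seed}
\Pr\big[\Ext(X)=s\;\big|\;X|_{U_a(s)}\big]\le3\cdot2^{-d}.
\end{equation}
Because $s$ is fixed, the other half is a fixed set of coordinates, independent of the conditioning. Generate each of its bits by declaring it free with probability $2q_i$, and otherwise setting it to the mode. The expected number of free bits is at least $V/2>1000K$. By the Chernoff bound, fewer than $K$ are free with probability at most $e^{-125K}\le2^{-d}$. Given any free set of size at least $K$, the vector $X$ is a bit-fixing source, and $\Ext(X)=s$ with probability at most $2^{-d}+2^{-d}$. This proves \eqref{eq:seed}.

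The same argument without conditioning gives $\Pr[\Ext(X)=s]\le3\cdot2^{-d}$ for every $s$, good or not. Hence $\Ext(X)$ fails to be good with probability at most $6\cdot2^{-t}$.

For a fixed $s$, let $\mathcal B_a(s)$ be the event that Algorithm~\ref{alg:seeded}, run with seed $s_1$ on $X|_{U_a(s)}$, decodes incorrectly. This event depends only on $X|_{U_a(s)}$. By \eqref{eq:seed},
\[
\sum_{s\text{ good}}\Pr\big[\Ext(X)=s\text{ and }\mathcal B_a(s)\big]\le3\cdot2^{-d}\sum_{s\text{ good}}\Pr[\mathcal B_a(s)]\le12\cdot2^{-t}.
\]
The last step applies Theorem~\ref{thm:seeded} for each good $s_0$, averaging over $s_1$. Adding the two halves and the bad seeds, the error is at most $30\cdot2^{-t}$.
\end{proof}

\section{Lower Bounds for Deterministic Schemes}\label{sec:lower}

Each part of Theorem~\ref{thm:lower} starts from a collision, as in \cite[Claim 4.1]{AGHRW}, and builds a prior under which collisions are likely.

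\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part 1.} The uniform prior on the subsets of $\lfloor m^*\rfloor$ items gives $m\ge m^*-2$. Let $r:=\lceil\frac12\lg(1/\delta)\rceil-1\ge1$. Suppose two $r$-sets have the same message, and take the uniform prior on the subsets of their union. Its entropy is at most $2r\le n\le m^*$, and the error is at least $4^{-r}>\delta$. So no two $r$-sets collide, and $m\ge\lg\binom Nr=\Omega(n\lg(1/\delta))$.

\emph{Part 2.} By part 1, it suffices to show $m=\Omega(n\lg m^*)$. Let $r:=\lfloor\frac14\lg m^*\rfloor$, and suppose that $2^m<\binom{N/2}r$. Then any $N/2$ items contain two distinct $r$-sets with the same sum. Since $2r4^r\le\min(m^*,N/2)$, we can greedily pick $4^r$ disjoint sets $Q_a$, each of size at most $2r$ and each having two distinct subsets with the same sum. The uniform prior on the subsets of $\bigcup_aQ_a$ has entropy at most $m^*$. By linearity it produces at most $\prod_a(2^{|Q_a|}-1)$ messages. So decoding succeeds with probability at most $(1-4^{-r})^{4^r}\le1/e$, a contradiction.

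\emph{Part 3.} If the matrix $C$ has fewer rows, two subsets of $[N-1]$ of size $\lfloor k/20\rfloor$ collide. Their symmetric difference $Q$ satisfies $C\one_Q=0$ and $1\le|Q|\le k/10$. Let $\mu$ give mass $(\ln2)/k$ to each item of $Q$, and the rest to item $N$. Put $\beta:=\mu(Q)<0.07$.

The number of draws from $Q$ is $\Bin(k,\beta)$, which is within statistical distance $\beta$ of $\Poi(k\beta)$ \cite{BH}. With a Poisson number of draws, the items of $Q$ appear independently, each with probability exactly $1/2$. So $S$ is within distance $\beta+\beta^k<1/10$ of a uniform subset of $Q$ with item $N$ added. Under the latter distribution, $S$ and $S\triangle Q$ are equally likely and have the same message, so every decoder errs with probability at least $1/2$. Under $\mu^k$, the error therefore exceeds $2/5$.
\end{proof}

\begin{thebibliography}{AGHRW17}\small

\bibitem[AGHP92]{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms}, 3, 1992.

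\bibitem[AGHRW17]{AGHRW} A.~Andoni, J.~Ghaderi, D.~Hsu, D.~Rubenstein, and O.~Weinstein. Coding sets with asymmetric information. arXiv:1707.04875, 2017.

\bibitem[Ahl78]{Ahl78} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 44:159--175, 1978.

\bibitem[Ahl80]{Ahl80} R.~Ahlswede. Coloring hypergraphs: A new approach to multi-user source coding, I and II. \emph{J. Combinatorics, Information \& System Sciences}, 4, 1979, and 5, 1980.

\bibitem[BH84]{BH} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 1984.

\bibitem[BZ19]{BZ} B.~Bauwens and M.~Zimand. Universal almost optimal compression and Slepian--Wolf coding in probabilistic polynomial time. arXiv:1911.04268, 2019.

\bibitem[Che09]{Che} M.~Cheraghchi. Capacity achieving codes from randomness condensers. arXiv:0901.1866, 2009.

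\bibitem[CL21]{CL21} K.~Cheng and X.~Li. Efficient document exchange and error correcting codes with asymmetric information. In \emph{SODA}, 2021. arXiv:2007.00870.

\bibitem[CL22]{ChL} E.~Chattopadhyay and J.-J. Liao. Extractors for sum of two sources. In \emph{STOC}, 2022. arXiv:2110.12652.

\bibitem[CN88]{CN88} I.~Csisz\'ar and P.~Narayan. The capacity of the arbitrarily varying channel revisited: Positivity, constraints. \emph{IEEE Trans. Inform. Theory}, 34, 1988.

\bibitem[CS15]{CS15} G.~Cohen and I.~Shinkar. Zero-fixing extractors for sub-logarithmic entropy. In \emph{ICALP}, 2015.

\bibitem[GRS06]{GRS} A.~Gabizon, R.~Raz, and R.~Shaltiel. Deterministic extractors for bit-fixing sources by obtaining an independent seed. \emph{SIAM J. Comput.}, 36, 2006.

\bibitem[GUV09]{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56, 2009.

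\bibitem[HS14]{HS} E.~Haramaty and M.~Sudan. Deterministic compression with uncertain priors. In \emph{ITCS}, 2014. arXiv:1211.5718.

\bibitem[Li16]{Li16} X.~Li. Improved two-source extractors, and affine extractors for polylogarithmic entropy. In \emph{FOCS}, 2016.

\bibitem[LXYZ26]{LXYZ} T.~Liu, R.~Xu, T.~Yang, and K.~Zhou. Linear set reconciliation with $O(d)$ additive redundancy. arXiv:2611.11409, 2026.

\bibitem[NN93]{NN} J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM J. Comput.}, 22, 1993.

\bibitem[Rao09]{Rao} A.~Rao. Extractors for low-weight affine sources. In \emph{CCC}, 2009.

\bibitem[Rot06]{Roth} R.~Roth. \emph{Introduction to Coding Theory}. Cambridge University Press, 2006.

\end{thebibliography}

\appendix

\section{Connections Between the Classes of Priors}

We reduce $\cF(m^*)$ to rounded product priors by Poissonization.

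\begin{claim}\label{clm:round}
There is an $h=m^*+O(n)$ such that for every $\sigma\in\cF(m^*)$ one can compute, in polynomial time, a prior $\pi\in\cP(h)$ with $\sigma(S)\le O(\sqrt{m^*})\,\pi(S)$ for all $S$.
\end{claim}

\begin{proof}
We first find an unrounded product prior $\pi_0$ with the stated entropy and domination bounds. If $\sigma$ is a product prior, take $\pi_0=\sigma$. Otherwise $\sigma=\mu^k$, and we use four standard facts:
\begin{itemize}
\item A Poisson number of i.i.d.\ draws yields a product prior.
\item $H(\Poi(\lambda))\le\lg(e(\lambda+1))$.
\item $\Pr[\Poi(k)=k]\ge1/(e\sqrt k)$.
\item Every atom of $\Poi(\lambda)$ has mass $O(\lambda^{-1/2})$.
\end{itemize}

Suppose first that $\max_i\mu(i)\le1/2$. Then $H(\mu)\ge1$, so $k\le m^*$. Let $\pi_0$ be the law of $\Poi(k)$ draws from $\mu$. Then $\sigma\le e\sqrt k\,\pi_0$, and $H(\pi_0)\le H(\Poi(k))+kH(\mu)\le m^*+O(n)$.

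Suppose instead that $\mu(i^*)=1-\beta>1/2$ for some item $i^*$. If $\beta=0$, then $\sigma$ is already a product prior. Otherwise let $\mu'$ be $\mu$ conditioned on avoiding $i^*$. We have $H(\mu)\ge\beta+\beta H(\mu')$, so $k\beta+k\beta H(\mu')\le m^*$. Let $\pi_0$ take $\Poi(k\beta)$ draws from $\mu'$ and add $i^*$ independently with probability $1/2$. Its entropy is at most $m^*+O(n)$. For every $j$,
\[
\Pr[\Bin(k,\beta)=j]=\frac{\Pr[\Poi(k\beta)=j]\,\Pr[\Poi(k-k\beta)=k-j]}{\Pr[\Poi(k)=k]}\le O(1)\cdot\Pr[\Poi(k\beta)=j],
\]
so $\sigma\le O(1)\,\pi_0$.

Finally, move each marginal of $\pi_0$ toward $1/2$, without passing it, by at most $2/N$, to a value in $\{1/N,\dots,(N-1)/N\}$. This needs the marginals only to precision $O(1/N)$. Call the result $\pi$. The probability of either value of a bit drops by a factor of at most $1+4/N$, so $\pi_0\le e^4\pi$. By concavity, the entropy of each bit grows by at most the binary entropy of $2/N$, which is $O(n/N)$. Hence $H(\pi)\le m^*+O(n)$.
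\end{proof}

\end{document}
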